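# The Worst-Case Error of Distributed Optimization with Automated Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract—** The tuning-free gradient-tracking algorithm of Chen and Wang approaches a neighborhood of the optimal solution. Their bound on its radius is at least of order $\kappa^2/(1-\rho)^2+\sqrt m/(1-\rho)$ for $m$ agents with common condition number $\kappa$ and a small spectral gap $1-\rho$. We determine the worst-case radius up to universal constants, for smooth strongly convex objectives and symmetric weights whose spectral gap is below a universal threshold. It is $\kappa/(1-\rho)^2+(\ln m)/(1-\rho)$. For the average iterate, and for $\kappa$ above a universal threshold, it is $\kappa/(1-\lambda_2)+\kappa/(1+\lambda_m)^2$, where $\lambda_2$ and $\lambda_m$ are the extreme nontrivial eigenvalues of the weight matrix. Thus positive definite weights save exactly one power of the gap. The lower bounds come from periodic trajectories, and they persist even if the agents know the global smoothness constant.

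## I. INTRODUCTION

Suppose that $m$ networked agents seek the minimizer $x^*$ of

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n,\tag{1}$$

where each $f_i$ is private to agent $i$, $L$-smooth, and $\mu$-strongly convex. Let $\kappa=L/\mu$.

Gradient tracking solves (1) exactly when the stepsizes are small enough, even if they differ across agents [1], [2]. The known thresholds, however, involve global parameters. Chen and Wang [3] avoided these parameters by letting each agent run a variant of the Malitsky–Mishchenko rule [4] with a cap on its step length. Their main theorem bounds each agent's limiting distance to $x^*$. When the agents share the constants $L,\mu$ and the spectral gap $1-\rho$ is small, that bound is at least of order

$$\frac{\kappa^2}{(1-\rho)^2}+\frac{\sqrt m}{1-\rho}.\tag{2}$$

It was left open how much of this error is real.

Other adaptive methods obtain exact convergence by different means. AdGT [5] uses a safety factor whose sufficient value depends on $\kappa$ and $\rho$. The methods of [6], [7] use backtracking and coordinate their stepsizes. Normalized and clipped trackers are analyzed in [8]–[10] with steps that shrink or are tuned to the problem, and the analysis in [9] carries the network factor $\sqrt m/(1-\rho)^2$. The examples of normalization and clipping bias in [9], [11] concern methods without tracking. We know of no improvement of (2) for the algorithm of [3], and of no lower bound on its radius.

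In this paper, we show that for $1-\rho\le1/54$ the worst-case radius has order

$$\frac{\kappa}{(1-\rho)^2}+\frac{\ln m}{1-\rho}.\tag{3}$$

Hence $\kappa^2$ improves to $\kappa$ and $\sqrt m$ to $\ln m$, but no further, and both powers of the gap are necessary. We also separate the gap $\alpha$ at the eigenvalue $1$ from the gap $\beta$ at $-1$. For large $\kappa$ and small $\min\{\alpha,\beta\}$, the worst-case error of the average iterate has order $\kappa(\alpha^{-1}+\beta^{-2})$. The hardest part is the lower bound $\kappa/\alpha$ for positive definite weights.

The use of two gaps follows work on stochastic gradient tracking with a common small stepsize [12], [13]. In particular, [13] finds the factor $\alpha^{-1}+\beta^{-3}$ in the noise term and uses a two-agent network with a negative eigenvalue. Our setting has no noise, and the error is produced by the stepsize rule. Constructing objectives around a periodic trajectory is an idea used for the heavy-ball method in [14], [15]. Our interpolation step is that of [16].

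*Notation:* A bold symbol $\boldsymbol x$ is the matrix with rows $x_1,\dots,x_m$. We write $\bar x=\frac1m\sum_i x_i$ and $\|\boldsymbol x\|_{\rm a}^2=\frac1m\sum_i\|x_i\|^2$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/m$. The imaginary unit is $\iota$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, with the real inner product.

## II. PROBLEM STATEMENT

We work in the setting of [3].

**Assumption 1:** The weight matrix $W$ is symmetric, nonnegative, and doubly stochastic, with positive diagonal. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$ satisfy $\rho=\max\{|\lambda_2|,|\lambda_m|\}<1$.

**Assumption 2:** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.

Define

$$\alpha=1-\max\{\lambda_2,0\},\qquad \beta=1+\min\{\lambda_m,0\},\qquad \Gamma=\frac1\alpha+\frac1{\beta^2}.$$

Then $1-\rho=\min\{\alpha,\beta\}$ and $\Gamma\ge1/(1-\rho)\ge1$. We ask how large the limiting error can be over all objectives, networks, and initializations with given parameters.

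## III. THE ALGORITHM AND ITS STEPSIZE RULE

Write $g_{i,t}=\nabla f_i(x_{i,t})$ and $u_{i,t}=\eta_{i,t}y_{i,t}$.

**Algorithm 1** (from [3]). Choose $x_{i,0}$ and $\eta_{i,0}>0$, and set $y_{i,0}=g_{i,0}$. For $t\ge0$, compute

$$\boldsymbol x_{t+1}=W(\boldsymbol x_t-\boldsymbol u_t),\qquad \boldsymbol y_{t+1}=W(\boldsymbol y_t+\boldsymbol g_{t+1}-\boldsymbol g_t),\tag{4}$$

$$\eta_{i,t+1}=\min\Big\{\sqrt2\,\eta_{i,t},\ \frac1{\|y_{i,t+1}\|},\ \frac{\|x_{i,t+1}-x_{i,t}\|}{2\|g_{i,t+1}-g_{i,t}\|}\Big\}.\tag{5}$$

A fraction with zero denominator is read as $+\infty$. The last argument in (5) is at least $1/(2L)$, so

$$\min\Big\{\sqrt2\,\eta_{i,t},\ \frac1{\|y_{i,t+1}\|},\ \frac1{2L}\Big\}\le\eta_{i,t+1}\le\frac1{\|y_{i,t+1}\|}.\tag{6}$$

We call a rule with finite stepsizes *admissible* if it satisfies (6). **All results below hold for (4) with every admissible rule.** One may, for instance, replace the curvature estimate in (5) by $1/(2L)$ or by its minimum over the network. The clipped rule $\eta_{i,t}=\min\{\eta,1/\|y_{i,t}\|\}$ is also admissible for every $\eta\ge1/(2L)$.

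Lemma 1 of [3] asserts a lower bound that implies $\eta_{i,t}\ge1/(2L)$. The cap $1/\|y_{i,t}\|$ can violate this at every $t\ge1$, as the examples in Section V show. Our proofs do not use that lemma or any result derived from it.

## IV. MAIN RESULTS: THE UPPER BOUND

By (6), $\|u_{i,t}\|\le1$ for $t\ge1$. We first bound how far such steps can move the iterates.

**Lemma 1:** Under Assumption 1, for every $k\ge1$,

$$\limsup_{t\to\infty}\|(I-J)\boldsymbol x_t\|_{\rm a}\le\frac1{1-\rho},\qquad \limsup_{t\to\infty}\max_i\|x_{i,t}-\bar x_t\|\le\frac{1+\ln m}{1-\rho},\tag{7}$$

$$\limsup_{t\to\infty}\|\boldsymbol x_t-\boldsymbol x_{t-k}\|_{\rm a}\le 2k+2\sqrt{k/\alpha}+2/\beta.\tag{8}$$

*Proof:* Unrolling (4) gives
$$(I-J)\boldsymbol x_t=-\sum_{j=1}^{t-1}(W^j-J)\boldsymbol u_{t-j}+o(1),$$
which implies the first bound in (7).

For the second, we split the sum at the mixing time, as in [17]. Each row of $W^j-J$ has $\ell_1$-norm at most $\min\{2,\sqrt m\rho^j\}$. The terms with $j\le\frac{\ln m}{2(1-\rho)}$ contribute at most $\frac{\ln m}{1-\rho}$, and the others at most $\frac1{1-\rho}$.

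Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $W$ for $[0,1)$ and $(-1,0)$. For $\lambda\in[0,1-\alpha]$ and $j\ge1$, we have

$$\lambda^j(1-\lambda^k)\le e^{-\alpha j/2}\sqrt{\frac{k}{ej}},\qquad \lambda^j(1-\lambda)\le\frac{e^{-\alpha j/2}}{j}.\tag{9}$$

These follow from $\lambda^{j/2}\le e^{-\alpha j/2}$, $1-\lambda^k\le\sqrt{k(1-\lambda)}$, and $\lambda^s(1-\lambda)\le1/(es)$ for $s>0$. Comparison with integrals gives

$$\sum_{j\ge1}e^{-\alpha j/2}\le\frac2\alpha,\qquad \sum_{j\ge1}\frac{e^{-\alpha j/2}}{\sqrt j}\le\sqrt{\frac{2\pi}\alpha}.\tag{10}$$

Now write
$$\Pi_+(\boldsymbol x_t-\boldsymbol x_{t-k})=-\sum_{j=1}^kW^j\Pi_+\boldsymbol u_{t-j}+\sum_{j=1}^{t-k-1}W^j(I-W^k)\Pi_+\boldsymbol u_{t-k-j}+o(1).$$
By (9) and (10), its norm is at most $k+2\sqrt{k/\alpha}+o(1)$. Moreover, $\|\bar x_t-\bar x_{t-k}\|\le k$ for $t>k$, and $\limsup_t\|\Pi_-\boldsymbol x_t\|_{\rm a}\le\sum_{j\ge1}(1-\beta)^j\le1/\beta$. Adding the three components proves (8). ∎

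**Lemma 2:** Let $e_{i,t}=\|y_{i,t}-\nabla f(\bar x_t)\|$. Under Assumptions 1 and 2, $\limsup_t\bar e_t\le14L\Gamma$.

*Proof:* By (4),
$$\boldsymbol y_t=W^t\boldsymbol y_0+\sum_{j=1}^tW^j(\boldsymbol g_{t-j+1}-\boldsymbol g_{t-j}).$$
Using (8) with $k=1$, we obtain
$$\limsup_t\|\Pi_-\boldsymbol y_t\|_{\rm a}\le\frac L\beta\Big(2+\frac2{\sqrt\alpha}+\frac2\beta\Big)\le L\Big(\frac1\alpha+\frac5{\beta^2}\Big).$$

The same case of (8) shows that $\|\boldsymbol g_t-\boldsymbol g_{t-j}\|_{\rm a}\le Cj$ for all $t\ge j$, with $C$ depending on the trajectory. Summation by parts therefore gives
$$\Pi_+\boldsymbol y_t=\sum_{j=1}^tW^j(I-W)\Pi_+(\boldsymbol g_t-\boldsymbol g_{t-j})+o(1).$$
By (9), the $j$th term is dominated by $Ce^{-\alpha j/2}$, so we may bound the upper limit term by term. Then (8)–(10) yield
$$\limsup_t\|\Pi_+\boldsymbol y_t\|_{\rm a}\le L\Big(\frac4\alpha+\frac{2\sqrt{2\pi}}\alpha+\frac{2\sqrt{2\pi}}{\beta\sqrt\alpha}\Big)\le L\Big(\frac{12}\alpha+\frac3{\beta^2}\Big).$$

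Finally, $\bar y_t=\bar g_t$, so (7) gives $\limsup_t\|\bar y_t-\nabla f(\bar x_t)\|\le L\Gamma$. The three bounds sum to at most $14L\Gamma$. ∎

**Theorem 1:** Under Assumptions 1 and 2, every initialization and every admissible rule satisfy

$$\limsup_{t\to\infty}\|\bar x_t-x^*\|\le100\kappa\Gamma,\qquad \limsup_{t\to\infty}\max_i\|x_{i,t}-x^*\|\le100\kappa\Gamma+\frac{1+\ln m}{1-\rho}.$$

*Proof:* Put $G_t=\nabla f(\bar x_t)$ and $r_{i,t}=\max\{1/\eta_{i,t}-\|G_t\|,0\}$. For $t\ge2$, we have $\|G_{t-1}\|\le\|G_t\|+L$. Hence (6) gives
$$\frac1{\eta_{i,t}}\le\max\Big\{\frac{r_{i,t-1}+\|G_t\|+L}{\sqrt2},\ \|G_t\|+e_{i,t},\ 2L\Big\}.$$
Thus $r_{i,t}\le r_{i,t-1}/\sqrt2+e_{i,t}+2L$. By Lemma 2,
$$\limsup_t\bar r_t\le\frac{16L\Gamma}{1-1/\sqrt2}\le55L\Gamma.$$

Since $\|u_{i,t}\|\le1$ and $\eta\|y\|^2\ge2\|y\|-1/\eta$, we have
$$\langle G_t,u_{i,t}\rangle\ge\eta_{i,t}\|y_{i,t}\|^2-e_{i,t}\ge\|G_t\|-3e_{i,t}-r_{i,t}.$$
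Let $\Delta_t=f(\bar x_t)-f(x^*)$. We use $\bar x_{t+1}=\bar x_t-\bar u_t$, smoothness, and $\|G_t\|^2\ge2\mu\Delta_t$. For all large $t$,
$$\Delta_{t+1}\le\Delta_t-\|G_t\|+3\bar e_t+\bar r_t+\frac L2\le\Delta_t-\sqrt{2\mu\Delta_t}+98L\Gamma.$$

Set $B=99L\Gamma$. If $\Delta_t\ge B^2/(2\mu)$, then $\Delta_{t+1}\le\Delta_t-L\Gamma$. Otherwise $\Delta_{t+1}\le B^2/(2\mu)+B$. Consequently, for all large $t$,
$$\frac\mu2\|\bar x_t-x^*\|^2\le\Delta_t\le\frac{B^2}{2\mu}+B\le\frac\mu2\Big(\frac B\mu+1\Big)^2.$$
This proves the first claim. The second follows from (7). ∎

Theorem 1 shows that the number of agents enters only through the disagreement of the worst agent. We next show that each of its three terms is necessary.

## V. MAIN RESULTS: MATCHING EXAMPLES

In all three examples, the two sides of (6) coincide. The following lemma handles the initialization.

**Lemma 3:** Suppose that $(\boldsymbol x_t,\boldsymbol y_t)$ satisfies (4) for objectives $\tilde f_i$ obeying Assumption 2, with $u_{i,t}=y_{i,t}/\|y_{i,t}\|$ and $\bar y_0=\bar g_0$. Suppose also that

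$$2L\le\|y_{i,t}\|\le\sqrt2\,\|y_{i,t+1}\|\qquad\text{for all }i,t.\tag{11}$$

Set $f_i(x)=\tilde f_i(x)+\langle y_{i,0}-\nabla\tilde f_i(x_{i,0}),x\rangle$. The average objective is unchanged, and every admissible rule started from $\boldsymbol x_0$ with $\eta_{i,0}=1/\|y_{i,0}\|$ generates this trajectory. For any prescribed $\eta_{i,0}\in[\frac1{2L},\frac1L)$, a suitable starting point generates it for all $t\ge1$.

*Proof:* The linear terms sum to zero, cancel in (4), and ensure $y_{i,0}=\nabla f_i(x_{i,0})$. By induction, (6) and (11) force $\eta_{i,t}=1/\|y_{i,t}\|$.

For the last claim, start agent $i$ at the solution of $x-\eta_{i,0}\nabla f_i(x)=x_{i,0}-u_{i,0}$, whose right side is taken from the given trajectory. A solution exists by the contraction principle. Then $\boldsymbol x_1$ and $\boldsymbol y_1=W\boldsymbol g_1$ are unchanged, and the same induction applies. ∎

### A. An Eigenvalue Near −1

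Let $n=1$ and $T=-(I+W)^{-1}W$. Take $\sigma\in\{\pm1\}^m$ with $\mathbf 1^T\sigma=0$. Suppose that $\tilde f_i'(x)=b+Lx$ on an interval containing $\pm(T\sigma)_i$. Since $T=-W(T+I)$, the sequences

$$\boldsymbol u_t=(-1)^t\sigma,\qquad \boldsymbol x_t=-(-1)^tT\sigma,\qquad \boldsymbol y_t=b\mathbf 1+2L(-1)^tT^2\sigma\tag{12}$$

satisfy (4), and $\bar y_0=\bar g_0=b$. To apply Lemma 3, it remains to check (11) and that $y_{i,t}$ has the sign of $u_{i,t}$.

**Theorem 2:** Let $W$ satisfy Assumption 1 with $\beta\le1/17$, and suppose that $\lambda_m$ has an eigenvector $\sigma\in\{\pm1\}^m$. For every $\kappa\ge1$, there are scalar objectives satisfying Assumption 2 and a nonempty open set of initial points and stepsizes from which every admissible rule gives
$$x_{i,t}-x^*\ge\frac{\kappa}{10\beta^2}\qquad\text{for all }i,t.$$

*Proof:* Put $a=(1-\beta)/\beta\ge16$, so that $T\sigma=a\sigma$. Take $b=La^2/4$ and
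$$\tilde f_i'(x)=b+\mu x+(L-\mu)\max\{-2a,\min\{x,2a\}\}.$$
In (12), $|x_{i,t}|=a$, the signs of $y_{i,t}$ and $u_{i,t}$ agree, and $|y_{i,t}|\in\{7La^2/4,\,9La^2/4\}$. Since $9/7<\sqrt2$, (11) holds strictly and Lemma 3 applies.

Because $2a\le a^2/8$, we have $f'(x)\ge\mu(x+2a)+La^2/8$ for all $x$. Hence $x^*\le-2a-\kappa a^2/8$. Every point of $[-2a,2a]$ therefore exceeds $x^*$ by at least $\kappa a^2/8\ge\kappa/(10\beta^2)$.

Now perturb the initial points and stepsizes slightly, changing $(\boldsymbol x_1,\boldsymbol y_1)$ by $(d,d')$. As long as the later steps agree with (12) and the iterates stay in $[-2a,2a]$, the changes at time $t$ are
$$W^{t-1}d\qquad\text{and}\qquad W^{t-1}d'+L(t-1)W^{t-1}(W-I)d.$$
Since $\rho<1$, both are $O(\|d\|+\|d'\|)$ uniformly in $t$. For small perturbations, induction thus preserves the signs, (11), the identity $\eta_{i,t}=1/|y_{i,t}|$ for $t\ge1$, and the bound $|x_{i,t}|<2a$. ∎

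Theorem 2 covers every connected regular bipartite graph with equal edge weights and self-weight $\beta/2$. Examples are even rings, hypercubes, and the two-agent network, which has $\alpha=1$.

### B. The Number of Agents

**Theorem 3:** Let $0<\delta\le1/54$ and $m=6\cdot2^D-4$ for an integer $D\ge1$. There are a matrix $W$ satisfying Assumption 1 with $1-\rho\ge\delta$, scalar quadratics with $f_i''=L$, and an initialization such that, under every admissible rule, one agent satisfies
$$|x_{i,t}-x^*|\ge\frac{\ln m}{45\,\delta}\qquad\text{for all }t.$$

*Proof:* Let $M$ be the adjacency matrix of the ball of radius $D$ in the 3-regular tree. The ball has $m/2$ vertices. The positive vector $v_i=2^{-\mathrm{depth}(i)/2}$ satisfies $Mv\le2\sqrt2\,v$, so $\|M\|\le2\sqrt2$. Define
$$P=I-6\delta\Big[\Big(3+\frac1{D+1}\Big)I-M\Big],\qquad r=(I-P)\mathbf 1,\qquad Q=\frac{rr^T}{2\,\mathbf 1^Tr}.$$
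The matrix $P$ is nonnegative with spectrum in $[0,1-\delta]$, and $0<r_i\le1/3$. Set
$$W=\begin{pmatrix}Q&P+Q\\P+Q&Q\end{pmatrix}.$$
This matrix is symmetric and doubly stochastic, with positive diagonal. Its eigenvalues are those of $-P$ and of $P+2Q$. By rank-one interlacing, all but the largest eigenvalue of $P+2Q$ lie in $[0,1-\delta]$. Thus $\rho\le1-\delta$.

Use (12) with $\sigma=(\mathbf 1,-\mathbf 1)$, $b=0$, and $\tilde f_i(x)=Lx^2/2$, so that $x^*=0$. On vectors $(v,-v)$, the matrix $T$ acts as $S=\sum_{j\ge1}P^j$. From $P\mathbf 1\ge\frac23\mathbf 1$ we get $S^2\mathbf 1\ge4\cdot\mathbf 1$. Hence the signs are correct, and $|y_{i,t}|\ge8L$ is constant in time. Lemma 3 applies.

Let $z_i=D+1-\mathrm{depth}(i)$. The vector $(3I-M)z$ equals $3$ at the root and $1$ elsewhere, so $(I-P)z\le24\delta\mathbf 1$. Since $(I-P)^{-1}$ is nonnegative,
$$S\mathbf 1\ge\tfrac23(I-P)^{-1}\mathbf 1\ge\frac z{36\delta}.$$
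At the root, $|x_{i,t}|\ge(D+1)/(36\delta)$. The claim follows from $\ln m\le\frac54(D+1)$. ∎

### C. Positive Definite Weights

Replacing $W$ by $(I+W)/2$ removes the eigenvalues near $-1$ used above. We now show that an error of order $\kappa/\alpha$ can occur without them.

The example lives in $\mathbb C^2$, on a tree. In the first coordinate, two halves of the tree sustain slow rotations in opposite phase. These cancel at the root, whose tracker is therefore small and whose stepsize is large. The root then dominates the drift in the second coordinate. There, its tracker follows a curve with nonzero mean, while the *direction* of the tracker has mean close to zero. This lets the network stall at a nonzero gradient.

*1) The network.* Take the complete $K$-ary tree of depth three, with $K$ even, so that $m=1+K+K^2+K^3$. Let $A$ be its Laplacian divided by $K$. The spectrum of $A$ lies in $[0,3]$, and we denote its smallest positive eigenvalue by $a_2$.

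Let $d(i)$ be the depth of agent $i$, and let $\chi$ be the indicator vector of depth one. Give half of the depth-one agents the sign $\sigma_i=1$ and the others $\sigma_i=-1$. Descendants inherit the sign, and the root has sign $0$.

Call a vector *even* if its entries have the form $v_{d(i)}$, and *odd* if they have the form $\sigma_iv_{d(i)}$. The matrix $A$ preserves both classes. On odd vectors it acts as
$$A_{\rm o}=\begin{pmatrix}1+1/K&-1&0\\-1/K&1+1/K&-1\\0&-1/K&1/K\end{pmatrix}.$$
For $\omega\in\Omega=[\omega_-,\omega_+]=[\tan\frac\pi{12},\tan\frac\pi8]$, define
$$R=(\iota\omega I+A_{\rm o})^{-1},\qquad Y_d=\iota\omega R_{d1},\qquad Z(\omega)=-\sum_{d=1}^3R_{1d}\frac{Y_d}{|Y_d|}.$$
For $k=1,2$, let $\gamma_k$ be the root entry of $\iota k\omega(\iota k\omega I+A)^{-1}\chi$.

**Lemma 4:** There is an even $K$ such that all $Y_d$ and $\gamma_k$ are nonzero on $\Omega$, and

$$\operatorname{Re}Z\ge\tfrac14\ \text{ on }\Omega,\qquad \operatorname{Im}Z(\omega_-)\ge\tfrac14,\qquad \operatorname{Im}Z(\omega_+)\le-\tfrac14,\tag{13}$$

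$$\frac Km\Big(\frac1{|\gamma_1|}+\frac1{|\gamma_2|}\Big)\le\frac1{16}\ \text{ on }\Omega.\tag{14}$$

*Proof:* Put $s=\iota\omega$. As $K\to\infty$, uniformly on $\Omega$,
$$(R_{11},R_{12},R_{13})\to\Big(\frac1{1+s},\ \frac1{(1+s)^2},\ \frac1{s(1+s)^2}\Big).$$
The matrix $\mathrm{diag}(1,K,K^2)A_{\rm o}$ is symmetric, so $R_{d1}=K^{1-d}R_{1d}$. Hence, for large $K$, we have $Y_d\ne0$ and $Z=-\iota\sum_dR_{1d}^2/|R_{1d}|$.

Write $\omega=\tan\varphi$ and $q=\cos\varphi\,(\cot\varphi-1)$. The uniform limit of $Z$ is
$$\cos\varphi\,\big[(q\sin4\varphi-\sin2\varphi)+\iota\,(q\cos4\varphi-\cos2\varphi)\big].$$
On $[\frac\pi{12},\frac\pi8]$, we have $\cos\varphi\ge0.92$, $q\ge1.3$, $\sin4\varphi\ge0.86$, and $\sin2\varphi\le0.71$. The real part thus exceeds $1/3$. At $\varphi=\pi/12$, we have $q\ge2.6$, so the imaginary part exceeds $1/3$. At $\varphi=\pi/8$, the imaginary part is below $-1/3$. This proves (13) for large $K$.

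On even vectors, $A$ tends to the map $v\mapsto(v_0-v_1,\,v_1-v_2,\,v_2-v_3,\,0)$. Therefore $\gamma_k\to ks/(1+ks)^2\ne0$ uniformly on $\Omega$. Since $K/m\to0$, (14) follows. ∎

Fix such a $K$. From now on, the constants in $O(\cdot)$ depend only on $K$. For a large integer $N$, set
$$\theta=2\pi/N,\qquad h=\theta/\omega,\qquad W=I-hA.$$
When $h<1/3$, the matrix $W$ is positive definite and satisfies Assumption 1 with $\alpha=ha_2$.

*2) Periodic responses.* For an $N$-periodic sequence $\boldsymbol v$, let $[\boldsymbol v]$ be its average over agents and over one period. Define
$$(\partial\boldsymbol v)_t=\frac{\boldsymbol v_{t+1}-\boldsymbol v_t}h,\qquad \|\boldsymbol v\|_0=\max_{i,t}\|v_{i,t}\|,\qquad \|\boldsymbol v\|_1=\|\boldsymbol v\|_0+\|\partial\boldsymbol v\|_0.$$
If $[\boldsymbol v]=0$, the recursion $\boldsymbol z_{t+1}=W(\boldsymbol z_t+h\boldsymbol v_t)$ has a unique $N$-periodic solution with $[\boldsymbol z]=0$. Denote it by $\mathcal S\boldsymbol v$. It satisfies

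$$\|\mathcal S\boldsymbol v\|_1=O(\|\boldsymbol v\|_0).\tag{15}$$

Indeed, $\bar z_t$ has increments $h\bar v_t$, which sum to zero over a period, and $Nh=O(1)$. The remaining component is $h\sum_{j\ge1}(W^j-J)\boldsymbol v_{t-j}$, where $\|W^j-J\|=(1-ha_2)^j$. Finally, $\partial\boldsymbol z=-A\boldsymbol z+W\boldsymbol v$.

The operator $\mathcal S$ is linear, is continuous in $\omega$, and preserves odd and even sequences. If $\boldsymbol v_t=ve^{\iota k\theta t}$ with $k\in\{1,2\}$, then

$$(\mathcal S\boldsymbol v)_t=\Big(\frac{e^{\iota k\theta}-1}hI+A\Big)^{-1}W\boldsymbol v_t=\big((\iota k\omega I+A)^{-1}+O(\theta)\big)\boldsymbol v_t,\tag{16}$$

where the $O(\theta)$ matrix does not depend on $t$.

*3) The trajectory.* We prescribe the gradients first and find the objectives afterwards. Let $\mathcal B=\{b\in\mathbb C:|b-\frac14|\le\frac18\}$. Let $\mathcal U$ be the set of $N$-periodic sequences with entries in $\mathbb C^2$ and $\|\boldsymbol u\|_0\le1$ whose first coordinate is odd and whose second is even.

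Fix $\epsilon,\nu>0$. For $(\boldsymbol u,b,\omega)\in\mathcal U\times\mathcal B\times\Omega$, define

$$p_{i,t}=\Big(\chi_i\sigma_ie^{\iota\theta t},\ \ \epsilon b+\epsilon\chi_i\Big(\frac{e^{\iota\theta t}}{\gamma_1}+\frac{e^{2\iota\theta t}}{4\gamma_2}\Big)\Big),\tag{17}$$

$$\boldsymbol X=-\mathcal S(\boldsymbol u-[\boldsymbol u]),\qquad \boldsymbol g=\boldsymbol p+\nu\boldsymbol X,\qquad \boldsymbol y=[\boldsymbol g]+\mathcal S\partial\boldsymbol g.\tag{18}$$

Then $\boldsymbol y$ satisfies the second recursion in (4), and $\bar y_t=\bar g_t$. If $[\boldsymbol u]=0$, then $\boldsymbol x=\boldsymbol X/h$ satisfies the first.

For a depth-one agent $i$, define candidate function values $F_t$, $t\in\mathbb Z$, by $F_0=0$ and
$$F_{t+1}-F_t=\tfrac12\langle p_{i,t}+p_{i,t+1},\,X_{i,t+1}-X_{i,t}\rangle.$$
Also put
$$E(s,t)=F_t-F_s-\langle p_{i,s},X_{i,t}-X_{i,s}\rangle.$$
By symmetry, $F$ and $E$ are the same for all depth-one agents.

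**Lemma 5:** Let $\epsilon$ be sufficiently small, and suppose that $\theta,\nu\le\epsilon^2$. Then some $(\boldsymbol u,b,\omega)\in\mathcal U\times\mathcal B\times\Omega$ has the following properties:

(a) $\|y_{i,t}\|\ge\epsilon/4$, $u_{i,t}=y_{i,t}/\|y_{i,t}\|$, and $[\boldsymbol u]=0$.

(b) $F$ is $N$-periodic, and $E(s,t)\ge\frac1{50}\|p_{i,t}-p_{i,s}\|^2$ for all $s,t$ and all depth-one agents $i$.

*Proof:* *Step 1: the trackers.* Let $\psi(\phi)=e^{\iota\phi}+\frac14e^{2\iota\phi}$. By (15), $\|\boldsymbol X\|_1=O(1)$, so the term $\nu\boldsymbol X$ contributes $O(\epsilon^2)$ to $\boldsymbol y$. By (16), uniformly on $\mathcal U\times\mathcal B\times\Omega$,

$$y_{i,t}=\begin{cases}(\sigma_iY_{d(i)}e^{\iota\theta t},\,0)+O(\epsilon),&d(i)\ge1,\\ \epsilon\,(0,\ b+\psi(\theta t))+O(\epsilon^2),&d(i)=0.\end{cases}\tag{19}$$

Since $|b+\psi|\ge3/8$ and the $|Y_d|$ are bounded away from zero, $\|y_{i,t}\|\ge\epsilon/4$. The norms $\|y_{i,t}\|$ depend only on depth and time. Hence $u'_{i,t}=y_{i,t}/\|y_{i,t}\|$ defines an element $\boldsymbol u'$ of $\mathcal U$.

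*Step 2: a fixed point.* By oddness, $[\boldsymbol u]=(0,\zeta)$ for some $\zeta\in\mathbb C$. The map
$$(\boldsymbol u,b,\omega)\mapsto\big(\boldsymbol u',\ \mathrm{Proj}_{\mathcal B}(b-\zeta),\ \mathrm{Proj}_\Omega(\omega-F_N)\big)$$
is a continuous self-map of a finite-dimensional compact convex set. By Brouwer's theorem, it has a fixed point. We work at this point, where $\boldsymbol u=\boldsymbol u'$.

*Step 3: the drift vanishes.* By (19) and a Riemann-sum estimate,
$$m\zeta=V(b)+O(\epsilon),\qquad V(b)=\frac1{2\pi}\int_0^{2\pi}\frac{b+\psi(\phi)}{|b+\psi(\phi)|}\,d\phi.$$
The identity $\frac14+\psi(\phi)=e^{\iota\phi}(1+\frac12\cos\phi)$ gives $V(\frac14)=0$.

For nonzero $z,z'\in\mathbb C$, we have $\langle z/|z|-z'/|z'|,\,z-z'\rangle\ge0$, with equality only if their phases agree. Apply this to $z=b+\psi$ and $z'=\frac14+\psi$. For $b\ne\frac14$, equality holds for at most two values of $\phi$ in a period. Thus $\langle V(b),b-\frac14\rangle$ has a positive minimum on the boundary of $\mathcal B$.

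The fixed-point relation for $b$ implies $\langle\zeta,b-\frac14\rangle\le0$. For small $\epsilon$, this excludes the boundary. So $b$ is interior, which forces $\zeta=0$ and proves (a).

*Step 4: the function values are periodic.* Take a depth-one agent with $\sigma_i=1$. By (15), (16), and (19), the first coordinate of $X_{i,t}$ is $Ze^{\iota\theta t}$ plus a sequence with increments $O(\epsilon\theta)$. The second coordinate has increments $O(\theta)$.

Put $\tau=\theta(t-s)$. For $t>s$,
$$E(s,t)=\sum_{k=s}^{t-1}\Big\langle\frac{p_{i,k}+p_{i,k+1}}2-p_{i,s},\ X_{i,k+1}-X_{i,k}\Big\rangle.$$
For $t<s$, it is minus the corresponding sum over $t\le k<s$. In each term, the left factor has first coordinate of modulus at most $|\tau|$ and second coordinate $O(\epsilon|\tau|)$. Evaluating the contribution of $Ze^{\iota\theta t}$ exactly, we get

$$E(s,t)=(1-\cos\tau)\operatorname{Re}Z+\big(\sin\tau-(t-s)\sin\theta\big)\operatorname{Im}Z+O(\epsilon\tau^2).\tag{20}$$

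In particular, $F_N=E(0,N)=-N\sin\theta\,\operatorname{Im}Z+O(\epsilon)$. By (13), this would be negative at $\omega=\omega_-$ and positive at $\omega=\omega_+$. Both cases contradict the fixed-point relation for $\omega$. So $\omega$ is interior and $F_N=0$. Therefore $F$ is periodic and $\operatorname{Im}Z=O(\epsilon)$.

*Step 5: the inequality.* By periodicity, we may assume $|\tau|\le\pi$. Then $1-\cos\tau\ge2\tau^2/\pi^2$ and $|\sin\tau-(t-s)\sin\theta|\le|\tau|^3/3$. For small $\epsilon$, (13) and (20) give
$$E(s,t)\ge\Big(\frac1{2\pi^2}-O(\epsilon)\Big)\tau^2\ge\frac{\tau^2}{25}.$$
Since $\|p_{i,t}-p_{i,s}\|^2\le2\tau^2$ for small $\epsilon$, (b) follows. ∎

**Theorem 4:** There are universal constants $c,\delta_0,\kappa_0>0$ and a fixed tree with the following property. For every $\kappa\ge\kappa_0$ and $0<\delta\le\delta_0$, there exist

- a positive definite $W$ on this tree, satisfying Assumption 1 with $\alpha\in[\delta,2\delta]$,
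- objectives on $\mathbb R^4$ satisfying Assumption 2 with $L/\mu=\kappa$, and
- an initialization,

such that every admissible rule gives
$$\min\{\|\bar x_t-x^*\|,\ \|x_{i,t}-x^*\|\}\ge\frac{c\,\kappa}{\alpha}\qquad\text{for all }i,t.$$

*Proof:* Fix a sufficiently small $\epsilon$, depending only on $K$. Set $\nu=25/(\kappa-1)$ and $N=\lfloor2\pi a_2/(\omega_+\delta)\rfloor$. For large $\kappa_0$ and small $\delta_0$, we have $\theta,\nu\le\epsilon^2$, so Lemma 5 applies. Since $\omega_+/\omega_-<1.6$ and $N\ge4$, we also have $\alpha=2\pi a_2/(N\omega)\in[\delta,2\delta]$.

We first interpolate the prescribed gradients, following [16]. For a depth-one agent $i$, let $\mathcal C_i$ be the convex hull of $\{p_{i,t}\}_t$, and define
$$H_i(v)=\max_t\Big\{\langle v,X_{i,t}\rangle-F_t+\frac{\|v-p_{i,t}\|^2}{50}\Big\},\qquad \Phi_i(X)=\max_{v\in\mathcal C_i}\{\langle v,X\rangle-H_i(v)\}.$$
The function $H_i$ is $\frac1{25}$-strongly convex. Hence $\Phi_i$ is convex and $25$-smooth, and all its gradients lie in $\mathcal C_i$. By Lemma 5(b), the maximum defining $H_i(p_{i,s})$ is attained at $t=s$. So $X_{i,s}$ is a subgradient of $H_i$ at $p_{i,s}$, which gives $\nabla\Phi_i(X_{i,s})=p_{i,s}$.

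For the other agents, let $\Phi_i$ be linear with gradient $(0,\epsilon b)$. Define
$$\tilde f_i(x)=\frac1h\Phi_i(hx)+\frac{\nu h}2\|x\|^2.$$
These objectives satisfy Assumption 2 with $\mu=\nu h$ and $L=(25+\nu)h=\kappa\mu$. At $x_{i,t}=X_{i,t}/h$, their gradients are the $g_{i,t}$ of (18). Thus $(\boldsymbol x_t,\boldsymbol y_t)$ satisfies (4).

By (15), $\|y_{i,t+1}-y_{i,t}\|=O(h)=O(\epsilon^2)$. Also $L=O(\epsilon^2)$, whereas $\|y_{i,t}\|\ge\epsilon/4$. Hence (11) holds for small $\epsilon$, and Lemma 3 applies.

It remains to locate the minimizer. It satisfies
$$\nu h\,x^*=-\frac1m\sum_i\nabla\Phi_i(hx^*).$$
By (14), (17), and $\nabla\Phi_i\in\mathcal C_i$, the second coordinate of the right side has modulus at least $\epsilon(|b|-\frac1{16})\ge\epsilon/16$. Therefore
$$\|x^*\|\ge\frac{\epsilon(\kappa-1)}{400h},\qquad\text{while}\qquad\|x_{i,t}\|=O(1/h).$$
After enlarging $\kappa_0$, all the distances in the theorem are at least $\epsilon\kappa/(800h)$. Since $\alpha=ha_2$, we may take $c=\epsilon a_2/800$. ∎

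### D. The Worst-Case Radius

**Corollary 1:** Fix an admissible rule, such as (5). The suprema below range over all dimensions, all initializations, and all instances satisfying Assumptions 1 and 2 with $L/\mu=\kappa$. The symbol $\asymp$ means equality up to universal constant factors.

(i) For $\kappa\ge1$, $0<\delta\le1/54$, and $m_0\ge2$,
$$\sup_{m\le m_0,\ 1-\rho\ge\delta}\ \limsup_{t\to\infty}\max_i\|x_{i,t}-x^*\|\ \asymp\ \frac\kappa{\delta^2}+\frac{\ln m_0}\delta.$$

(ii) For $\kappa\ge\kappa_0$ and $\alpha_0,\beta_0\in(0,1]$ with $\min\{\alpha_0,\beta_0\}\le\min\{\delta_0,17^{-2}\}$,
$$\sup_{\alpha\ge\alpha_0,\ \beta\ge\beta_0}\ \limsup_{t\to\infty}\|\bar x_t-x^*\|\ \asymp\ \kappa\Big(\frac1{\alpha_0}+\frac1{\beta_0^2}\Big).$$

*Proof:* Theorem 1 gives both upper bounds.

For (i), Theorem 2 with two agents and $\beta=\delta$ gives the first term. This term dominates when $m_0<8$. Otherwise, apply Theorem 3 with the largest permitted $m\le m_0$. Then $m_0<2m+4\le m^2$, which gives the second term.

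For (ii), suppose first that $\alpha_0\le\beta_0^2$. Then $\alpha_0\le\delta_0$, and Theorem 4 applies with $\delta=\alpha_0$ and $\beta=1$. Otherwise $\beta_0^2\le\min\{\alpha_0,\beta_0\}\le17^{-2}$, and Theorem 2 applies with two agents and $\beta=\beta_0$. ∎

## VI. CONCLUSION

For smooth strongly convex problems on poorly mixing undirected networks, we have determined the worst-case error radius of gradient tracking with the automated stepsizes of [3]. The radius is linear in the condition number and logarithmic in the number of agents. Positive definite weights reduce the dependence on the inverse spectral gap from quadratic to linear, and for large condition numbers no further reduction is possible. Any stepsize rule for (4) with a better worst-case order must violate (6).

The lower bounds are worst-case statements and do not describe every network. We proved robustness to the initialization only for Theorem 2, and we did not compute the constants in Theorem 4. The sharp radius for well-mixing networks is not determined here.
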